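# The topological type of approximate solutions sets for concave vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Liu, Liu and Huang proved that the ε-weak efficient solutions set of a vector equilibrium problem on a compact convex set is connected, under concavity, convex-likeness, semicontinuity, boundedness and diagonal conditions. We assume their conditions at some level ε₀ < ε. If the feasible set is finite dimensional, we show that a bi-Lipschitz homeomorphism of its affine hull carries the solutions set onto the feasible set. When the sections of the bifunction have precompact ranges, we obtain two infinite dimensional results. The bi-Lipschitz statement holds for bounded closed convex bodies in Banach spaces, provided the scalarized problems are solvable at level ε₀. For metrizable compact convex sets in locally convex spaces, the solutions set is homeomorphic to the feasible set. In all three cases the ε-efficient solutions set is contractible, and in arbitrary Hausdorff topological vector spaces both sets are path connected. No monotonicity is assumed. Examples show that the homeomorphism theorem for compact sets fails without the inequality ε₀ < ε, without precompactness, or without metrizability.

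**Keywords:** vector equilibrium problem, ε-weak efficient solution, ε-efficient solution, bi-Lipschitz homeomorphism, Hilbert cube, contractibility

## 1 Introduction

Let $A$ be a convex set, $Y$ a topological vector space ordered by a cone $C$, and $F:A\times A\to Y$ a bifunction. Given $e\in\operatorname{int}C$ and a tolerance $\varepsilon$, the approximate vector equilibrium problem (VEP) asks for $x\in A$ with

$$F(x,y)\notin-\operatorname{int}C-\varepsilon e\quad\text{for all }y\in A.$$

Such points are called ε-weak efficient solutions. The model extends the scalar problem of Blum and Oettli [1] and covers approximate solutions in vector optimization and vector variational inequalities.

Work on the topology of solutions sets has concentrated on connectedness; see Lee et al. [2], Gong [3], and Gong and Yao [4]. Chen, Liu, Liu and Huang [5, Theorem 5.1] proved that the ε-weak efficient solutions set is connected under the conditions recalled in Remark 2.1. With an additional strict monotonicity condition, they obtained its path connectedness and the connectedness of the ε-efficient solutions set. Han and Huang [6] later proved connectedness theorems for approximate solutions without monotonicity or compactness. Related results concern semi-infinite problems [7], path connectedness for strong VEPs [8], and unbounded convex polynomial problems [9].

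Finer conclusions are known for exact solutions of optimization problems. Chen and Han [10] proved contractibility under strict quasi cone-convexlikeness. Hamada et al. [11] showed that the Pareto set of a smooth strongly convex problem is diffeomorphic to a simplex under a rank condition. We know of no earlier result that identifies the approximate solutions set of a VEP up to homeomorphism.

Suppose that the conditions of [5, Theorem 5.1], or the weaker conditions (A1)–(A3) below, hold at a level $\varepsilon_0$, and let $\varepsilon>\varepsilon_0$. In the usual situation of a compact set $A$ and $F(x,x)\in C$, this allows every $\varepsilon>0$. We prove the following about the ε-weak efficient solutions set.

1. It is the image of $A$ under an ambient bi-Lipschitz homeomorphism if $A$ is compact and finite dimensional. The same holds if $A$ is a bounded closed convex body in a Banach space and the sets $F(x,A)$ are precompact (Theorem 5.1).
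2. It is homeomorphic to $A$ if $A$ is a metrizable compact set in a locally convex space and the sets $F(x,A)$ and $F(A,y)$ are precompact. In infinite dimension it is then a Hilbert cube (Theorem 5.2).
3. With no further assumption, each of its finite subsets lies in a finite dimensional bi-Lipschitz ball of solutions (Theorem 5.3).

The ε-efficient solutions set is contractible in cases 1 and 2, and path connected in case 3. The homeomorphism statements are false at $\varepsilon=\varepsilon_0$. For the compact sets covered by 1 and 2, however, they imply the connectedness at that level proved in [5] (Corollary 5.1).

## 2 Preliminaries

In what follows, $X$ and $Y\ne\{0\}$ are real Hausdorff topological vector spaces, $A\subset X$ is nonempty and convex, and $F:A\times A\to Y$. The cone $C\subset Y$ is closed, convex and pointed, and $e\in\operatorname{int}C$. We give the set

$$C'=\{f\in Y^*: f\ge0\text{ on }C,\ f(e)=1\}$$

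the weak* topology. It is convex, and it is nonempty by the separation theorem. Each $f\in C'$ satisfies $|f|\le1$ on the neighborhood $J=(C-e)\cap(e-C)$ of $0$. Hence $C'$ is compact by the Banach–Alaoglu theorem.

A set $D\subset Y$ is *precompact* if finitely many translates of any given neighborhood of $0$ cover it.

**Definition 2.1** [5]. For $\varepsilon\in\mathbb R$ and $f\in C'$, the sets of ε-weak efficient, ε-efficient and ε-$f$ efficient solutions are, respectively,

$$\begin{aligned}
V_{\varepsilon\text{-}W}&=\{x\in A:F(x,y)\notin-\operatorname{int}C-\varepsilon e\ \text{ for all }y\in A\},\\
V_{\varepsilon}&=\{x\in A:F(x,y)\notin-(C\setminus\{0\})-\varepsilon e\ \text{ for all }y\in A\},\\
V_{\varepsilon\text{-}f}&=\{x\in A:f(F(x,y))\ge-\varepsilon\ \text{ for all }y\in A\}.
\end{aligned}$$

We use the following assumptions, where $\varepsilon_0\in\mathbb R$.

**(A1)** For all $f\in C'$ and $y\in A$, the function $x\mapsto f(F(x,y))$ is concave and upper semicontinuous on $A$.

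**(A2)** For all $x\in A$, the set $F(x,A)$ is bounded and $F(x,A)+C$ is convex.

**(A3)** $V_{\varepsilon_0\text{-}f}\ne\varnothing$ for all $f\in C'$.

**Remark 2.1.** The hypotheses of [5, Theorem 5.1] at level $\varepsilon_0$ are these:

- $A$ is compact and $F(A\times A)$ is bounded;
- $F(x,x)\in C-\varepsilon_0e$ for all $x\in A$;
- $F$ is $C$-concave in the first variable and convex-like in the second;
- the functions $f(F(\cdot,y))$, for $f\in C'$ and $y\in A$, are upper semicontinuous.

They give (A1) and (A2) directly. They give (A3) by [5, Theorem 4.1], or by Fan's minimax theorem [12], which yields

$$\max_x\inf_y f(F(x,y))=\inf_y\max_x f(F(x,y))\ge\inf_y f(F(y,y))\ge-\varepsilon_0 .$$

The following classical results are needed only for Theorem 5.2; see also [16]. We write AR for absolute retract in the class of metrizable spaces.

**Lemma 2.1.**

(i) (Dugundji [13]) Every nonempty convex subset of a normed space, and hence every retract of such a set, is an AR.

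(ii) (Keller [14]) Every infinite dimensional compact convex subset of $\ell^2$ is homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$.

(iii) (Toruńczyk [15]) A compact metric AR is homeomorphic to the Hilbert cube if, for every $\eta>0$, it has two continuous self-maps that are $\eta$-close to the identity and have disjoint images.

## 3 Scalarization

**Definition 3.1.** Let $P$ be a nonempty compact convex subset of $C'$, and let $K$ be a convex subset of a Hausdorff topological vector space. A function $u:P\times K\to\mathbb R$ is *admissible*, with constant $\delta>0$, if

(a) $u$ is concave and upper semicontinuous in each variable separately;

(b) $u(\cdot,x)$ is bounded for each $x\in K$;

(c) for each $f\in P$ there is $x\in K$ with $u(f,x)\ge4\delta$.

Part (ii) of the next lemma is [5, Lemma 3.1]. We include its short proof.

**Lemma 3.1.** *Assume (A1)–(A3), let $\varepsilon>\varepsilon_0$, and put*

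$$u(f,x)=\varepsilon+\inf_{y\in A}f(F(x,y)),\qquad (f,x)\in C'\times A.\tag{3.1}$$

(i) *The function $u$ is admissible, with $\delta=(\varepsilon-\varepsilon_0)/4$.*

(ii) $V_{\varepsilon\text{-}W}=\{x\in A:u(f,x)\ge0\text{ for some }f\in C'\}$.

(iii) $\{x\in A:u(f,x)>0\text{ for some }f\in C'\}\subset V_\varepsilon\subset V_{\varepsilon\text{-}W}$.

(iv) *If $F(x,A)$ is precompact, then $u(\cdot,x)$ is continuous. If $F(A,y)$ is precompact for every $y$, then $u$ is jointly upper semicontinuous.*

*Proof.* (i) Each $F(x,A)$ lies in a multiple of $J$, so $u(\cdot,x)$ is finite and bounded. Infima preserve concavity and upper semicontinuity, and (A3) gives condition (c).

(ii) Let $x\in V_{\varepsilon\text{-}W}$. The convex set $F(x,A)+\varepsilon e+C$ misses the open convex cone $-\operatorname{int}C$. Separation gives $g\in Y^*\setminus\{0\}$ that is nonnegative on the first set and on $C$. Then $g(e)>0$, and $f=g/g(e)$ satisfies $u(f,x)\ge0$. The converse holds because every $f\in C'$ is positive on $\operatorname{int}C$.

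(iii) If $F(x,y)\in-C-\varepsilon e$ for some $y$, then $u(f,x)\le0$ for all $f$. This gives the first inclusion. The second follows from $\operatorname{int}C\subset C\setminus\{0\}$.

(iv) Let $D$ be precompact and $\eta>0$. Choose a finite set $D_0$ with $D\subset D_0+\eta J$. For $f,f_0\in C'$,

$$\sup_D|f-f_0|\le\max_{D_0}|f-f_0|+2\eta .$$

Hence $\sup_D|f-f_0|\to0$ as $f\to f_0$ in $C'$. Taking $D=F(x,A)$ proves the first assertion. Taking $D=F(A,y)$ and using (A1) shows that $(f,x)\mapsto f(F(x,y))$ is upper semicontinuous for each $y$. This proves the second. ∎

## 4 Existence of a bi-Lipschitz homeomorphism

In this section $E$ is a Banach space, $K\subset E$ is a bounded closed convex set with nonempty interior, and $u:P\times K\to\mathbb R$ is admissible with constant $\delta$. Balls are closed and have positive radius. For $f\in P$ and $Q\subset P$, put

$$S(f)=\{x\in K:u(f,x)\ge0\},\qquad W(Q)=\bigcup_{f\in Q}S(f),$$

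$$U(Q)=\{x\in\operatorname{int}K:u(f,x)>0\text{ for some }f\in Q\}.$$

**Definition 4.1.** A nonempty closed set $Q\subset P$ is *centered* if there is a ball $B\subset K$ such that $u\ge\delta$ on $Q\times B$.

A *gauge* is a positively homogeneous Lipschitz function $p:E\to[0,\infty)$ such that $p(x)\ge\|x\|/d$ for some $d>0$ and all $x$. A gauge need not be convex.

We shall remove finitely many centered pieces from $P$ and show that each removal changes $W(P)$ only by a homeomorphism of $E$. The model for this procedure is shelling in piecewise linear topology [17]. The first lemma adapts the familiar device of cutting small caps from a Euclidean ball, as in the theory of dentability (compare Raja [18]).

**Lemma 4.1.** *Let $v_1,\dots,v_N$ be bounded, concave, upper semicontinuous functions on $P$. There are closed convex sets*

$$P=P_0\supsetneq P_1\supsetneq\dots\supsetneq P_m=\varnothing$$

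*such that $|v_i(f)-v_i(g)|\le\delta$ for all $i$, all $k$ and all $f,g\in P_{k-1}\setminus P_k$.*

*Proof.* Choose $b$ such that $w_i=b-v_i\ge0$ for all $i$. Put $w=(w_1,\dots,w_N)$ and choose $\rho_0>0$ with $|w|\le\rho_0$ on $P$, where $|\cdot|$ is the Euclidean norm. Fix $\theta\in(0,1)$ with $2\rho_0^2(1-\theta^2)\le\delta^2/4$. By compactness there is a finite set $\Lambda$ of unit vectors in $\mathbb R^N_+$ such that

$$\max_{\lambda\in\Lambda}\langle\lambda,z\rangle\ge\theta|z|\quad\text{for all }z\in\mathbb R^N_+.$$

Suppose we have reached a closed convex set on which $|w|\le\rho$, where $0<\rho\le\rho_0$. Intersect it with the sets

$$\{f\in P:\langle\lambda,w(f)\rangle\le\theta^2\rho\},\qquad\lambda\in\Lambda,$$

one at a time. These sets are closed and convex, because $\lambda\ge0$ and the $w_i$ are convex and lower semicontinuous. A point $f$ removed at the step belonging to $\lambda$ satisfies

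$$|w(f)-\rho\lambda|^2\le2\rho^2(1-\theta^2)\le\delta^2/4 .$$

Thus $w$ varies by at most $\delta$ on each removed piece. After all $\lambda\in\Lambda$ have been used, $|w|\le\theta\rho$ on the remaining set.

Start from $P$ and repeat this with $\rho=\rho_0,\theta\rho_0,\theta^2\rho_0,\dots$. After finitely many rounds, $|w|\le\delta/2$ on the remaining set, which we remove in one last step. Finally, delete repetitions from the chain. ∎

**Lemma 4.2.** *Suppose that $\dim E<\infty$, or that $u(\cdot,x)$ is continuous for each $x\in K$. Then there are closed convex sets $P=P_0\supsetneq\dots\supsetneq P_m=\varnothing$ and centered sets $Q_1,\dots,Q_m$ with $P_{k-1}=P_k\cup Q_k$ for all $k$.*

*Proof.* The function $x\mapsto\inf_{f\in P}u(f,x)$ is finite and upper semicontinuous. By Baire's theorem, applied in $\operatorname{int}K$, there are a ball $B_0\subset K$, of radius $r_0$ say, and $M>0$ such that $u\ge-M$ on $P\times B_0$. Fix $t\in(0,1)$ with $t(4\delta+M)\le\delta$. For $0\le\alpha\le4\delta$, concavity gives

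$$u(f,a)\ge\alpha\ \Longrightarrow\ u(f,\cdot)\ge\alpha-\delta\ \text{ on the ball }(1-t)a+tB_0\subset K.\tag{4.1}$$

We claim that there are $a_1,\dots,a_N\in K$ with

$$\max_i u(f,a_i)\ge3\delta\quad\text{for all }f\in P.\tag{4.2}$$

Suppose first that $\dim E<\infty$. By (c) and (4.1), each $u(f,\cdot)$ is at least $3\delta$ on some ball of radius $tr_0$ in $K$. A finite $tr_0$-net of $K$ therefore satisfies (4.2). In the other case, the open sets $\{f:u(f,a)>3\delta\}$, $a\in K$, cover $P$, and we take a finite subcover.

Apply Lemma 4.1 to $v_i=u(\cdot,a_i)$. Given $k$, choose a point of $P_{k-1}\setminus P_k$ and an index $i$ with $v_i\ge3\delta$ at that point. Then $v_i\ge2\delta$ on $P_{k-1}\setminus P_k$. The set

$$Q_k=\{f\in P_{k-1}:v_i(f)\ge2\delta\}$$

is nonempty and closed, satisfies $P_{k-1}=P_k\cup Q_k$, and is centered by (4.1). ∎

**Lemma 4.3.** *Let $Q$ be centered, with a ball $B$ whose center is $0$. For $f\in Q$, let $p_f$ be the Minkowski functional of $S(f)$. Then $p_Q=\inf_{f\in Q}p_f$ is a gauge, and*

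$$W(Q)=\{p_Q\le1\},\qquad U(Q)=\{p_Q<1\}.$$

*Proof.* Let $r$ be the radius of $B$, and choose $d>0$ with $\|x\|\le d$ on $K$. For $f\in Q$, the set $S(f)$ is closed and convex, and $B\subset S(f)\subset K$. Hence $p_f$ is sublinear, $S(f)=\{p_f\le1\}$, and

$$\|x\|/d\le p_f(x)\le\|x\|/r .$$

All the $p_f$ are therefore $(1/r)$-Lipschitz, and $p_Q$ is a gauge.

Clearly $W(Q)\subset\{p_Q\le1\}$. Let $p_Q(x)\le1$. For $0<s<1$, the sets $\{f\in Q:sx\in S(f)\}$ are nonempty and compact, and they decrease as $s$ increases. They have a common element $f$. Since $S(f)$ is closed, $x\in S(f)$.

If $p_Q(x)<1$, then $x=sx'$ with $0<s<1$, $x'\in S(f)$ and $f\in Q$. Thus $x\in\operatorname{int}K$ and $u(f,x)\ge(1-s)\delta>0$. Conversely, let $x\in\operatorname{int}K$ and $u(f,x)>0$ with $f\in Q$. The function $s\mapsto u(f,sx)$ is finite and concave near $1$, so it is continuous there. Hence $sx\in S(f)$ for some $s>1$, and $p_Q(x)<1$. ∎

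Part (i) of the next lemma is the standard radial map between star-shaped bodies. Part (ii) modifies it so that a prescribed region stays fixed.

**Lemma 4.4.** *Let $p$ and $q$ be gauges.*

(i) *There is a bi-Lipschitz homeomorphism $h$ of $E$ with*

$$h(\{p\le1\})=\{q\le1\},\qquad h(\{p<1\})=\{q<1\}.$$

(ii) *If $p\le q$ and $L\ge0$, then $h$ can be chosen to fix every $x$ with $q(x)\le p(x)+L(p(x)-1)$.*

*Proof.* Let $a:E\to\mathbb R$ be Lipschitz with $a(0)=0$, and let $b$ be a gauge. Put $\Phi(x)=a(x)x/b(x)$ and $\Phi(0)=0$. The ratio $|a|/b$ is bounded by a constant $\kappa$, and for $x,y\ne0$,

$$\|\Phi(x)-\Phi(y)\|\le\kappa\|x-y\|+\frac{\|y\|}{b(y)}\Big(|a(x)-a(y)|+\kappa|b(x)-b(y)|\Big).$$

Since $\|y\|/b(y)$ is bounded and $\|\Phi(x)\|\le\kappa\|x\|$, the map $\Phi$ is Lipschitz. All four maps below have this form.

(i) Take $h(x)=p(x)x/q(x)$, whose inverse is $x\mapsto q(x)x/p(x)$.

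(ii) The function $\omega(s)=s+L\max\{s-1,0\}$ is an increasing bi-Lipschitz homeomorphism of $[0,\infty)$. Put

$$h(x)=\frac{\min\{q(x),\omega(p(x))\}}{q(x)}\,x,\qquad \tilde h(x)=\frac{\max\{p(x),\omega^{-1}(q(x))\}}{p(x)}\,x .$$

Let $p(v)=1$ and $\beta=q(v)\ge1$. For $s\ge0$,

$$h(sv)=\min\{s,\omega(s)/\beta\}\,v,\qquad\tilde h(sv)=\max\{s,\omega^{-1}(\beta s)\}\,v .$$

The inverse of the minimum of two increasing homeomorphisms of $[0,\infty)$ is the maximum of their inverses. Hence $\tilde h=h^{-1}$. The map $h$ is increasing along each ray and $h(v)=v/q(v)$, which gives the two equalities of (i). Finally, $h(x)=x$ whenever $q(x)\le\omega(p(x))$. ∎

The next lemma is the main step.

**Lemma 4.5.** *Let $Q,Q'\subset P$ be nonempty closed sets whose union is convex, and let $Q$ be centered. There is a bi-Lipschitz homeomorphism $h$ of $E$ with*

$$h(W(Q\cup Q'))=W(Q'),\qquad h(U(Q\cup Q'))=U(Q').$$

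*Proof.* Let $f\in Q$ and $f'\in Q'$. The segment $[f,f']$ is connected and is covered by the closed sets $Q$ and $Q'$. It therefore contains some $g\in Q\cap Q'$. By concavity in the first variable,

$$u(g,x)\ge\min\{u(f,x),u(f',x)\}\quad\text{for all }x\in K.\tag{4.3}$$

Consequently $Q\cap Q'\ne\varnothing$, and

$$W(Q\cap Q')=W(Q)\cap W(Q'),\qquad U(Q\cap Q')=U(Q)\cap U(Q').\tag{4.4}$$

Translate so that the ball belonging to $Q$ has center $0$. The same ball serves for $Q\cap Q'$. Lemma 4.3 gives gauges $p=p_Q$ and $q=p_{Q\cap Q'}$ with $p\le q$. Choose $M>0$ with $u(\cdot,0)\ge-M$ on $P$. We claim that

$$q(y)\le p(y)+\frac M\delta\,(p(y)-1)\quad\text{for all }y\in W(Q')\setminus U(Q).\tag{4.5}$$

For such $y$ we have $p(y)\ge1$. Put $s=1/p(y)$ and $x=sy$. Since $p(x)=1$, there is $f\in Q$ with $u(f,x)\ge0$. Choose $f'\in Q'$ with $u(f',y)\ge0$. Then

$$u(f',x)\ge s\,u(f',y)+(1-s)u(f',0)\ge-(1-s)M .$$

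By (4.3), some $g\in Q\cap Q'$ satisfies $u(g,x)\ge-(1-s)M$. Also $u(g,0)\ge\delta$. For $\tau=\delta/(\delta+(1-s)M)$ we obtain

$$u(g,\tau x)\ge-\tau(1-s)M+(1-\tau)\delta=0 .$$

Thus $q(y)\le1/(\tau s)$, which is (4.5).

Take $h$ from Lemma 4.4(ii) with $L=M/\delta$. By (4.4), it maps $W(Q)$ onto $W(Q)\cap W(Q')$. By (4.5), it fixes $W(Q')\setminus W(Q)$ pointwise. Hence it maps $W(Q\cup Q')=W(Q)\cup W(Q')$ onto $W(Q')$. Likewise, it maps $U(Q)$ onto $U(Q)\cap U(Q')$ and fixes $U(Q')\setminus U(Q)$ pointwise, which gives the second equality. ∎

**Theorem 4.1.** *Let $E$, $K$ and $u$ be as at the start of this section. Suppose that $\dim E<\infty$, or that $u(\cdot,x)$ is continuous for each $x\in K$. Then there is a bi-Lipschitz homeomorphism $h$ of $E$ with*

$$h(W(P))=K,\qquad h(U(P))=\operatorname{int}K .$$

*Proof.* Take the sets given by Lemma 4.2, and apply Lemma 4.5 to $(Q,Q')=(Q_k,P_k)$ for $k=1,\dots,m-1$. The composition of the resulting maps carries the pair $(W(P),U(P))$ onto $(W(P_{m-1}),U(P_{m-1}))$.

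The set $P_{m-1}=Q_m$ is centered. By Lemma 4.3, the last pair is a translate of $(\{p\le1\},\{p<1\})$ for a gauge $p$. The pair $(K,\operatorname{int}K)$ has the same form, with the Minkowski functional of a translate of $K$ as its gauge. Lemma 4.4(i) supplies the final map. ∎

## 5 Topological type of the solutions sets

In this section $u$ is the function (3.1).

**Theorem 5.1.** *Assume (A1)–(A3) and let $\varepsilon>\varepsilon_0$. Suppose that one of the following holds.*

(i) *$A$ is compact and finite dimensional, and $E$ is its affine hull with any Euclidean metric.*

(ii) *$E=X$ is a Banach space, $A$ is bounded and closed with nonempty interior, and $F(x,A)$ is precompact for each $x\in A$.*

*Then there is a bi-Lipschitz homeomorphism $h:E\to E$ such that*

$$h(V_{\varepsilon\text{-}W})=A,\qquad\operatorname{int}_EA\subset h(V_\varepsilon)\subset A .$$

*In particular, $V_{\varepsilon\text{-}W}$ is bi-Lipschitz equivalent to a closed ball of $E$, and $V_\varepsilon$ is contractible and dense in $V_{\varepsilon\text{-}W}$.*

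*Proof.* In case (i), $X$ induces the Euclidean topology on $E$, and we choose an origin in $E$. In case (ii), each $u(\cdot,x)$ is continuous by Lemma 3.1(iv). So in both cases Theorem 4.1 applies with $P=C'$ and $K=A$. By Lemma 3.1,

$$U(C')\subset V_\varepsilon\subset V_{\varepsilon\text{-}W}=W(C'),$$

which gives the assertions about $h$. The set $A$ is bi-Lipschitz equivalent to a ball by Lemma 4.4(i). Every set between $\operatorname{int}_EA$ and $A$ is dense in $A$ and star-shaped about each interior point, hence contractible. ∎

**Remark 5.1.** Let $A$ be a bounded closed convex set with nonempty interior in a Banach space, and let $G:A\to\mathbb R^k$ have bounded, convex, lower semicontinuous components. For $C=\mathbb R^k_+$ and $F(x,y)=G(y)-G(x)$, conditions (A1)–(A3) hold for every $\varepsilon_0>0$. Thus, for every $\varepsilon>0$, the ε-weak efficient points of $G$ form a bi-Lipschitz ball. No compactness or reflexivity is needed.

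The next two examples show that $\varepsilon=\varepsilon_0$ must be excluded, and that $h$ cannot in general be smooth.

**Example 5.1.** Let $A=[0,1]^3$, $C=\mathbb R^3_+$, $e=(1,1,1)$, and $F(x,y)=G(y)-G(x)$, where

$$G(x)=(x_2+x_3,\ x_1+x_3,\ x_1+x_2).$$

The conditions of Remark 2.1 hold with $\varepsilon_0=0$. Since $y=0$ minimizes every component of $G$,

$$V_{\varepsilon\text{-}W}=\{x\in A:\min_iG_i(x)\le\varepsilon\}.$$

For $\varepsilon=0$ this is the union of the three edges through the origin, which is not homeomorphic to any convex set.

**Example 5.2.** Let $X$ be the three dimensional space of real $2\times2$ matrices with

$$2x_{11}+x_{12}+x_{21}+2x_{22}=0 .$$

Let $A=\{x\in X:|x_{ij}|\le2\text{ for all }i,j\}$, $C=\mathbb R^2_+$, $e=(1,1)^{\mathsf T}$, and

$$F(x,y)=\tfrac14\,x\,(2+y_{11},\ 2-y_{11})^{\mathsf T}-e .$$

Conditions (A1) and (A2) hold, and $\inf_yf(F(x,y))=\min_j(f^{\mathsf T}x)_j-1$ for $f\in C'$. Put $\gamma=|f_1-f_2|$. Among the matrices

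$$\pm\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad\begin{pmatrix}-1&2\\2&-1\end{pmatrix},$$

one has $\min_j(f^{\mathsf T}x)_j=\max\{\gamma,(1-3\gamma)/2\}\ge1/5$. So (A3) holds with $\varepsilon_0=4/5$. Theorem 5.1 therefore applies to $V_{1\text{-}W}=A\cap T$, where $T$ is the cone

$$T=\{x\in X:f^{\mathsf T}x\ge0\text{ componentwise for some }f\in C'\}.$$

Suppose that $v\in X$ satisfies $x+tv\in V_{1\text{-}W}$ for all $x\in V_{1\text{-}W}$ near $0$ and all $t$ in some interval $(0,t_0)$. By scaling, $T+v\subset T$. The cone $T$ contains

$$\pm\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

and no matrix in $T$ has a column with two negative entries. Adding large multiples of these four matrices to $v$ shows that all entries of $v$ are nonnegative. Since $v\in X$, it follows that $v=0$.

Thus $0$ is a boundary point near which $V_{1\text{-}W}$ is not an epigraph in any direction. Moreover, no $C^1$ diffeomorphism $h$ of $X$ maps $V_{1\text{-}W}$ onto $A$. Otherwise, take $c\in\operatorname{int}A$ and $v=Dh(0)^{-1}(c-h(0))\ne0$. For $x$ near $0$ and small $t>0$, we would have $h(x+tv)=(1-t)h(x)+tc'$ with $c'$ near $c$. So $v$ would have the property just excluded.

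Compact sets in infinite dimension have no interior, and they require a different argument. Step 2 below follows the partition of unity method of Dugundji [13].

**Theorem 5.2.** *Assume (A1)–(A3) and let $\varepsilon>\varepsilon_0$. Suppose that $X$ is locally convex, $A$ is compact and metrizable, and $F(x,A)$ and $F(A,y)$ are precompact for all $x,y\in A$. Then $V_{\varepsilon\text{-}W}$ is homeomorphic to $A$, and $V_\varepsilon$ is contractible. If $A$ is infinite dimensional, then $V_{\varepsilon\text{-}W}$ is homeomorphic to the Hilbert cube.*

*Proof.* By Theorem 5.1(i), we may assume that $A$ is infinite dimensional. Since $A$ is compact and metrizable, countably many continuous linear functionals separate its points. After rescaling, they define an affine embedding of $A$ in $\ell^2$. So we may assume $A\subset\ell^2$.

Write $W=V_{\varepsilon\text{-}W}$ and $S(f)=\{x\in A:u(f,x)\ge0\}$. By Lemma 3.1, each $u(\cdot,x)$ is continuous, and

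$$\Gamma=\{(f,x)\in C'\times A:u(f,x)\ge0\}$$

is compact. Hence its projection $W$ is compact. Each $S(f)$ is nonempty, compact and convex. For $(f,x)\in C'\times A$, put $\Delta(f,x)=\operatorname{dist}(x,S(f))$, and let $\pi(f,x)$ be the point of $S(f)$ nearest to $x$.

*Step 1: $\Delta$ and $\pi$ are continuous.* By concavity and condition (c), the points $a$ with $u(f,a)>0$ are dense in $S(f)$. Thus

$$\Delta(f,x)<\eta\iff\text{there is }a\in A\text{ with }u(f,a)>0\text{ and }\|x-a\|<\eta .\tag{5.1}$$

It follows that $\{\Delta<\eta\}$ is open. The set $\{\Delta\le\eta\}$ is closed, being a projection of the compact set

$$\{(f,x,a)\in C'\times A\times A:(f,a)\in\Gamma,\ \|x-a\|\le\eta\}.$$

So $\Delta$ is continuous. The graph of $\pi$ is given by the closed conditions $(f,a)\in\Gamma$ and $\|x-a\|=\Delta(f,x)$. Since $A$ is compact, $\pi$ is continuous.

*Step 2: $W$ is a retract of $A$.* Let $Z=(A\times[0,1])\setminus(W\times\{0\})$, which is open in $A\times[0,1]$. Since $\min_f\Delta(f,x)=\operatorname{dist}(x,W)$, the open sets

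$$O_f=\{(x,t)\in Z:\Delta(f,x)<t+2\operatorname{dist}(x,W)\},\qquad f\in C',$$

cover the metric space $Z$. Take a locally finite partition of unity $(\lambda_f)$ subordinate to this cover. Then $g=\sum_f\lambda_ff$ is a continuous map $Z\to C'$. Define $R:A\times[0,1]\to W$ by

$$R(x,t)=\pi(g(x,t),x)\ \text{ for }(x,t)\in Z,\qquad R(x,0)=x\ \text{ for }x\in W .$$

By Step 1, $R$ is continuous on $Z$. To check continuity at the other points, fix $x_0\in W$ and $\eta>0$. The set

$$N=\{f\in C':\Delta(f,x_0)=0\}=\{f\in C':u(f,x_0)\ge0\}$$

is nonempty, compact and convex. The weak* topology is locally convex, so $N$ has a convex open neighborhood $O$ in $C'$ on which $\Delta(\cdot,x_0)<\eta$. By compactness of $C'\setminus O$, there is $\beta\in(0,\eta)$ such that $\Delta(f,x_0)<\beta$ implies $f\in O$.

Let $(x,t)\in Z$ satisfy $t+3\|x-x_0\|<\beta$. If $\lambda_f(x,t)>0$, then

$$\Delta(f,x_0)\le\Delta(f,x)+\|x-x_0\|<t+3\|x-x_0\|<\beta,$$

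so $f\in O$. By convexity, $g(x,t)\in O$. Therefore

$$\|R(x,t)-x_0\|\le\Delta(g(x,t),x_0)+2\|x-x_0\|<2\eta .$$

Together with the definition of $R$ on $W\times\{0\}$, this shows that $R$ is continuous. Hence $R(\cdot,0)$ retracts $A$ onto $W$, and $W$ is a compact AR by Lemma 2.1(i).

*Step 3: $W$ is a Hilbert cube.* Let $\eta>0$. By compactness there is $t>0$ with $\|R(x,t)-x\|<\eta$ for all $x\in W$. By (5.1), the open sets

$$\{x\in W:\|x-a\|<\eta,\ u(g(x,t),a)>0\},\qquad a\in A,$$

cover $W$. Take a finite subcover, given by $a_1,\dots,a_n$, and a subordinate partition of unity $\mu_1,\dots,\mu_n$. Put $k_1(x)=\sum_j\mu_j(x)a_j$. Then $\|k_1(x)-x\|<\eta$, and

$$u(g(x,t),k_1(x))\ge\sum_j\mu_j(x)\,u(g(x,t),a_j).$$

The right side is continuous and positive on $W$, so it is at least some $\kappa>0$.

Choose $b\in A$ outside the affine hull $E_0$ of $a_1,\dots,a_n$, and choose $M>0$ with $u(\cdot,b)\ge-M$. Take $s\in(0,1)$ so small that $(1-s)\kappa\ge sM$ and $s\operatorname{diam}A<\eta$. Put $k_2(x)=(1-s)k_1(x)+sb$. Then

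$$u(g(x,t),k_2(x))\ge0,\qquad\|k_2(x)-x\|<2\eta .$$

Thus $k_1$ and $k_2$ map $W$ into $W$ and are $2\eta$-close to the identity. Their images are disjoint, since $k_1(W)\subset E_0$ and $k_2(W)\cap E_0=\varnothing$. By Lemma 2.1(ii) and (iii), both $A$ and $W$ are homeomorphic to the Hilbert cube.

*Step 4: $V_\varepsilon$ is contractible.* Finitely many open sets $\{f:u(f,b_j)>0\}$, with $b_j\in A$, cover $C'$. Let $(\nu_j)$ be a subordinate partition of unity. Then $c(f)=\sum_j\nu_j(f)b_j$ is continuous, and $u(f,c(f))>0$ for all $f$. Define $H:A\times[0,1]\to A$ by

$$H(x,0)=R(x,0),\qquad H(x,t)=(1-t)R(x,t)+t\,c(g(x,t))\quad(t>0).$$

Since $\|H(x,t)-R(x,t)\|\le t\operatorname{diam}A$, the map $H$ is continuous. For $t>0$, concavity gives $u(g(x,t),H(x,t))>0$, so $H(x,t)\in V_\varepsilon$ by Lemma 3.1(iii). For any fixed $x_0\in A$, the map

$$(x,t)\mapsto H((1-t)x+tx_0,\ t)$$

contracts $V_\varepsilon$ within itself to the point $H(x_0,1)$. ∎

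Neither precompactness nor metrizability can be omitted from the homeomorphism assertion. Both of the following examples satisfy all the conditions of Remark 2.1 with $\varepsilon_0=0$.

**Example 5.3.** Let $X$ be $\ell^2\times\mathbb R$ with the weak topology, and let $Y$ be the same space with the norm topology. Put

$$A=\{(z,\xi):\|z\|^2\le\xi\le1\},\qquad C=\{(z,\xi):\xi\ge2\|z\|\},$$

and let $e=(0,1)$ and $F(x,y)=y-x$. Then $A$ is compact and metrizable. The set $C'$ consists of the functionals $f_p(z,\xi)=\xi-2\langle p,z\rangle$ with $\|p\|\le1$, and

$$u(f_p,(z,\xi))=\varepsilon+\|z\|^2-\xi-\|z-p\|^2 .$$

Hence $V_{\varepsilon\text{-}W}=\{(z,\xi)\in A:\xi\le\|z\|^2+\varepsilon\}$. For $0<\varepsilon<1$ and an orthonormal sequence $(z_n)$, this set contains the points $(z_n,1)$ but not their weak limit $(0,1)$. It is not compact, so it is not homeomorphic to $A$.

**Example 5.4.** Let $I$ be uncountable, let $X=\mathbb R\times\mathbb R^I$ with the product topology, and let

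$$A=\{(t,z):0\le z_i\le t\le1\text{ for all }i\in I\}.$$

Take $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$ and $F((t,z),(t',z'))=t-t'$. For $\varepsilon=1/2$ we get $V_{\varepsilon\text{-}W}=\{(t,z)\in A:t\ge1/2\}$. This set is homeomorphic to $[1/2,1]\times[0,1]^I$, in which no point is a $G_\delta$ set. The origin is a $G_\delta$ set in $A$, so the two spaces are not homeomorphic.

**Corollary 5.1.** *Assume the hypotheses of [5, Theorem 5.1] at level $\varepsilon_0$, as listed in Remark 2.1. Suppose also that one of the following holds.*

(i) *$A$ is finite dimensional.*

(ii) *$X$ is locally convex, $A$ is metrizable, and either $\dim Y<\infty$ or $F$ is separately continuous.*

*Then $V_{\varepsilon\text{-}W}$ is homeomorphic to $A$ and $V_\varepsilon$ is contractible for every $\varepsilon>\varepsilon_0$. Moreover, $V_{\varepsilon_0\text{-}W}$ is the intersection of a decreasing sequence of homeomorphic copies of $A$, and so it is compact and connected.*

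*Proof.* In case (ii), the sets $F(x,A)$ and $F(A,y)$ are precompact. The first assertion therefore follows from Theorems 5.1 and 5.2. Since $\operatorname{int}C$ is open and $e\in\operatorname{int}C$, the sets $V_{(\varepsilon_0+1/n)\text{-}W}$ decrease to $V_{\varepsilon_0\text{-}W}$. A decreasing intersection of compact connected sets in a Hausdorff space is compact and connected. ∎

Our last result puts no further condition on the spaces, and $A$ need not be compact.

**Theorem 5.3.** *Assume (A1)–(A3) and let $\varepsilon>\varepsilon_0$. Every nonempty finite subset of $V_{\varepsilon\text{-}W}$ is contained in a set $\Phi(B)\subset V_{\varepsilon\text{-}W}$, where $B$ is a closed ball in a finite dimensional affine subspace $E$ of $X$, $\Phi$ is a bi-Lipschitz homeomorphism of $E$, and $\Phi(\operatorname{int}_EB)\subset V_\varepsilon$. Consequently, $V_{\varepsilon\text{-}W}$ and $V_\varepsilon$ are path connected.*

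*Proof.* Let $x_1,\dots,x_n\in V_{\varepsilon\text{-}W}$. Choose $f_j\in C'$ with $u(f_j,x_j)\ge0$, and let $P$ be the convex hull of the $f_j$.

For each $x\in A$, the seminorm $f\mapsto\sup_y|f(F(x,y))|$ is finite by (A2). It is therefore continuous on the finite dimensional span of $P$, and so $u(\cdot,x)$ is continuous on $P$. By compactness there are $a_1,\dots,a_N\in A$ with $\max_iu(f,a_i)>2\delta$ for all $f\in P$.

Let $K$ be the convex hull of all the $x_j$ and $a_i$, and let $E$ be its affine hull. The restriction of $u$ to $P\times K$ is admissible with constant $\delta/2$. By Lemma 3.1, its sets $W(P)$ and $U(P)$ satisfy

$$\{x_1,\dots,x_n\}\subset W(P)\subset V_{\varepsilon\text{-}W},\qquad U(P)\subset V_\varepsilon .$$

Theorem 4.1 and Lemma 4.4(i) give $\Phi$ with $\Phi(B)=W(P)$ and $\Phi(\operatorname{int}_EB)=U(P)$.

Any two points of $B$ can be joined through its center by a path whose other points are interior. Hence any two points of $V_{\varepsilon\text{-}W}$ can be joined by a path whose other points lie in $V_\varepsilon$. This proves the last assertion. ∎

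**Remark 5.2.** Theorems 5.2 and 5.3 of [5] use strict monotonicity to obtain path connectedness of $V_{\varepsilon\text{-}W}$ and connectedness of $V_\varepsilon$ at $\varepsilon=\varepsilon_0$. Theorem 5.3 above shows that at every larger level both sets are path connected without monotonicity. It makes no assertion at $\varepsilon=\varepsilon_0$.
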